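# RATES OF CONVERGENCE FOR OPTIMAL CONTACT SHAPES OBTAINED BY PENALIZATION

Claude

*Autonomous unpublished manuscript*

*Summary.* The paper studies energy-optimal shapes of two- and three-dimensional elastic bodies on a rigid frictionless foundation. The contact boundary is a graph with an arbitrary fixed Lipschitz bound, the elasticity coefficients are bounded and measurable, and the clamped part satisfies a mild geometric condition. For almost every body force, in the sense of prevalence, the optimal shape is unique and the whole family of penalized optimal shapes converges to it uniformly, at an algebraic rate. In the plane, with Lipschitz coefficients, the same is proved for finite element shapes. For exceptional forces the convergence can be arbitrarily slow, even if the optimal shape is unique.

## 1. INTRODUCTION

We consider the design of the contact boundary of an elastic body which rests on a rigid foundation without friction. The cost is the potential energy at equilibrium. In computations the state inequality is often replaced by an equation with a penalty parameter $\varepsilon$, and one needs to know how far the resulting design is from a true optimal one.

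In the paper [7] Haslinger, Neittaanmäki and Tiihonen prove, for plane bodies, that a subsequence of penalized optimal shapes tends to an optimal shape. The states converge weakly away from the contact boundary ([7], Theorem 4.1). Here we prove an error estimate for the shapes themselves, in dimensions $d=2,3$. For almost every body force in $L^2$ there is exactly one optimal shape $\alpha^*$, and all penalized optimal shapes satisfy

$$\|\alpha_\varepsilon-\alpha^*\|_\infty\le C\varepsilon^{\sigma/N}\qquad\text{for any }N>2d+2 .$$

The exponent $\sigma>0$ depends only on the geometry and the ellipticity bounds. The states converge strongly up to the boundary, also at an algebraic rate (Chapter 4). Nothing is assumed about the smoothness of the optimal shape, the contact set or second derivatives of the cost. We do not claim that the exponents are optimal.

Chapter 3 contains auxiliary estimates, valid for all loads. Chapter 5 gives the corresponding improvement of the finite element result ([7], Theorem 5.1) for plane bodies with Lipschitz coefficients. In Chapter 6 we show that no rate at all holds for every load.

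Convergence of approximate contact shapes is also treated in [5, 6]. Penalty error estimates on a fixed domain, for sufficiently regular solutions, are given in [2]. The closest estimates for shapes known to us are those of [3, 10], which concern linear state equations and assume a second order optimality condition. Generic optimality conditions in finite dimensions go back to [14]; for generic uniqueness in free boundary problems see [4]. Two ideas are borrowed. Lemma 3.1 uses Widman's hole filling [15]. The comparison of the best design containing a given element with the best one avoiding it comes from the isolation lemma of combinatorial optimization [12, 1]. The linear dependence on random weights used there is replaced by strong concavity of the energy with respect to the load.

## 2. THE DESIGN PROBLEM AND ITS PENALIZATION

Let $d\in\{2,3\}$ and let $\omega\subset\mathbb R^{d-1}$ be bounded, open and convex. We write $x=(x',x_d)$, denote the vertical unit vector by $\mathbf k$, and put

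$$D=\omega\times(0,\gamma),\qquad \Omega(\alpha)=\{x\in D\mid x_d>\alpha(x')\}.$$

The contact boundary $\Gamma_C(\alpha)$ is the graph of a function from

$$\mathcal U=\{\alpha\in C^{0,1}(\bar\omega)\mid 0\le\alpha\le C_0,\ |\nabla\alpha|\le C_1,\ \alpha=\alpha_0\text{ on }\partial\omega,\ \operatorname{meas}\Omega(\alpha)=C_2\},$$

where $0<C_0<\gamma$ and $C_1>0$. We suppose $\mathcal U\neq\emptyset$. This set is compact in the maximum norm $\|\cdot\|_\infty$.

The rest of $\partial\Omega(\alpha)$ does not depend on $\alpha$. It consists of a nonempty, relatively open clamped part $\Gamma_D$ and a loaded part $\Gamma_F$. We assume that, for some $0<t_0\le\min(1,\gamma-C_0)$,

(2.1) each segment $\{x'\}\times(\alpha_0(x'),\alpha_0(x')+t_0)$, $x'\in\partial\omega$, is contained in $\Gamma_D$ or disjoint from it.

For $d=2$ this holds whenever $\Gamma_D$ is a finite union of segments.

Let $e(v)$ be the linearized strain and $\tau_{ij}(v)=C_{ijkl}e_{kl}(v)$. The coefficients belong to $L^\infty(D)$, have the usual symmetries and are uniformly positive definite on symmetric matrices. For $F\in L^2(D)^d$ and $P\in L^2(\Gamma_F)^d$ set

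$$a_\alpha(u,v)=\int_{\Omega(\alpha)}\tau(u):e(v),\qquad L_\alpha(v)=\int_{\Omega(\alpha)}F\cdot v+\int_{\Gamma_F}P\cdot v,$$

$$J_\alpha(v)=\tfrac12a_\alpha(v,v)-L_\alpha(v),\qquad g_\alpha(v)(x')=v_d(x',\alpha(x'))+\alpha(x'),$$

$$V(\alpha)=\{v\in H^1(\Omega(\alpha))^d\mid v=0\text{ on }\Gamma_D\},\qquad K(\alpha)=\{v\in V(\alpha)\mid g_\alpha(v)\ge0\}.$$

The state $u(\alpha)=u_0(\alpha)$ minimizes $J_\alpha$ over $K(\alpha)$. Equivalently, $u\in K(\alpha)$ and

$$a_\alpha(u,v-u)\ge L_\alpha(v-u)\qquad\forall v\in K(\alpha).\tag{2.2}$$

For $0<\varepsilon\le1$ the penalized state $u_\varepsilon(\alpha)$ minimizes over $V(\alpha)$ the functional

$$J_\alpha(v)+\frac1{3\varepsilon}\int_\omega\big(g_\alpha(v)^-\big)^3dx',\qquad s^-=\max(-s,0).\tag{2.3}$$

Its Euler equation is the penalized equation of [7], with the sign of the penalty operator chosen so that it is monotone. For $0\le\varepsilon\le1$ put $\mathcal E_\varepsilon(\alpha)=J_\alpha(u_\varepsilon(\alpha))$, and let $\mathcal E=\mathcal E_0$.

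**Problem $(\mathbb P)$.** *Minimize $\mathcal E$ over $\mathcal U$.*

**Problem $(\mathbb P_\varepsilon)$.** *Minimize $\mathcal E_\varepsilon$ over $\mathcal U$.*

By $\alpha_\varepsilon$ we denote any element of $\mathcal U$ with

$$\mathcal E_\varepsilon(\alpha_\varepsilon)\le\inf_{\mathcal U}\mathcal E_\varepsilon+\varepsilon .\tag{2.4}$$

This includes all solutions of $(\mathbb P_\varepsilon)$. For $d=2$ their existence is proved in [7], Theorem 3.2.

The norms of $L^2$ and $H^1$ are written $\|\cdot\|_0$ and $\|\cdot\|_1$. They are taken over $\Omega(\alpha)$ unless another set is indicated. Fields on different domains are compared by

$$\operatorname{dist}(u,v)=\|\tilde u-\tilde v\|_{0,D}+\|\widetilde{\nabla u}-\widetilde{\nabla v}\|_{0,D},$$

where the tilde means extension by zero. Positive constants $C,c$ never depend on $\alpha$, $\varepsilon$ or the mesh size.

## 3. ESTIMATES UNIFORM WITH RESPECT TO THE SHAPE

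In this chapter the constants depend on the loads only through an upper bound $R$ for $\|F\|_{0,D}+\|P\|_{0,\Gamma_F}$. By Lemma A (see Appendix), $a_\alpha(v,v)\ge c\|v\|_1^2$ on $V(\alpha)$. Comparison with $0\in K(\alpha)$ shows that $\|u_\varepsilon(\alpha)\|_1$ and the corresponding penalty term in (2.3) are bounded.

The domains $\Omega(\alpha)$ are uniformly bi-Lipschitz images of $D$. Hence the Sobolev imbeddings and the trace inequality $\|v\|_{0,\partial\Omega(\alpha)}^2\le C\|v\|_0\|v\|_1$ hold uniformly. For $t\le t_0$ put

$$S_t=\{x\in D\mid 0<x_d-\alpha(x')<t\}.$$

Integration along vertical lines gives

$$\|v\|_{0,S_t}\le t^{1/2}\|v(\cdot,\alpha(\cdot))\|_{0,\omega}+t\|\nabla v\|_{0,S_t}.\tag{3.1}$$

If $3t\le t_0$ and $z\in V(\alpha)$ vanishes outside $S_{2t}$, then $\|z\|_0\le2t\|\nabla z\|_0$. By the trace inequality,

$$|L_\alpha(z)|\le CRt^{1/2}\|\nabla z\|_0,\tag{3.2}$$

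with $C$ independent of $R$. We denote by $\eta_t$ the function equal to $1$ in $S_t$, to $2-(x_d-\alpha(x'))/t$ in $S_{2t}\setminus S_t$, and to $0$ in the rest of $\Omega(\alpha)$. Thus $|\nabla\eta_t|\le C/t$.

**Lemma 3.1.** *There is $\theta\in(0,\frac12]$, depending only on the geometric data and the ellipticity bounds, such that*

$$m(t):=\int_{S_t}\big(1+|\nabla u(\alpha)|^2\big)\le Ct^\theta\qquad\forall\alpha\in\mathcal U,\ 0<t\le t_0 .$$

*Proof.* In this proof the constants are independent of $R$. Let $3t\le t_0$, $u=u(\alpha)$, $M=m(3t)$ and $H=m(3t)-m(t)$. In $S_{2t}$ define

$$y(x)=u(x+t\mathbf k),\qquad \bar u=y+(y_d+x_d)^-\mathbf k .$$

Then $\bar u_d+x_d\ge0$ and $\|\nabla\bar u\|_{0,S_{2t}}^2\le CH$. By (2.1), $\bar u$ vanishes on $\Gamma_D\cap\partial S_{2t}$. Moreover,

$$|u-\bar u|\le2|u-y|+(u_d+x_d)^-,$$

and the last term has zero trace on $\Gamma_C(\alpha)$. From (3.1) and $\|u-y\|_{0,S_{2t}}\le tM^{1/2}$ we get $\|u-\bar u\|_{0,S_{2t}}\le CtM^{1/2}$.

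Consequently $z=\eta_t(u-\bar u)$ satisfies $\|\nabla z\|_0^2\le CM$ and $u-z\in K(\alpha)$. By (2.2), $a_\alpha(u,z)\le L_\alpha(z)$, that is,

$$\int_{S_t}\tau(u):e(u)\le L_\alpha(z)+\int_{S_t}\tau(u):e(\bar u)-\int_{S_{2t}\setminus S_t}\tau(u):e(z).$$

Therefore

$$\|e(u)\|_{0,S_t}^2\le CR(tM)^{1/2}+C(HM)^{1/2}.\tag{3.3}$$

Now let $w(x)=u(x)-u(x',2\alpha(x')+2t-x_d)$ in $S_t$, and $w=0$ elsewhere. By (2.1), $w\in V(\alpha)$. The reflected term involves only values from $S_{2t}\setminus S_t$, so Lemma A applied to $w$ yields

$$\|\nabla u\|_{0,S_t}^2\le C\|e(u)\|_{0,S_t}^2+CH.$$

Since $\operatorname{meas}S_t\le H$, (3.3) and Young's inequality give $m(t)\le\frac12M+c_0H+c_0R^2t$ with a constant $c_0$. Substituting $H=M-m(t)$ we obtain

$$m(t)\le q\,m(3t)+R^2t,\qquad q=\frac{c_0+1/2}{c_0+1}<1 .$$

Choose $\theta\in(0,\frac12]$ with $3^\theta q<1$. The function $n(t)=t^{-\theta}m(t)$ satisfies $n(t)\le3^\theta q\,n(3t)+R^2$. It is bounded in terms of $R$ on $[t_0/3,t_0]$, and hence on $(0,t_0]$. □

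From now on

$$\beta=\frac{2\theta}{1+\theta},\qquad\sigma=\frac\beta{3-\beta}=\frac{2\theta}{3+\theta}.$$

**Lemma 3.2.** *Let $\alpha\in\mathcal U$, $w\in V(\alpha)$ and $p=\|g_\alpha(w)^-\|_{0,\omega}$. Then*

$$\mathcal E(\alpha)+c\|w-u(\alpha)\|_1^2\le J_\alpha(w)+C(p^\beta+p).\tag{3.4}$$

*In particular,*

$$0\le\mathcal E(\alpha)-\mathcal E_\varepsilon(\alpha)\le C\varepsilon^\sigma,\qquad\|u_\varepsilon(\alpha)-u(\alpha)\|_1^2\le C\varepsilon^\sigma.\tag{3.5}$$

*Proof.* Put $u=u(\alpha)$, $X=\|w-u\|_1$ and $z=\eta_t(w_d+x_d)^-\mathbf k$, where $3t\le t_0$. Then $w+z\in K(\alpha)$. Lemma 3.1 and (3.1) give

$$\|\nabla z\|_0\le C\big(t^{\theta/2}+X+t^{-1/2}p\big).$$

Write $\Lambda(v)=a_\alpha(u,v)-L_\alpha(v)$. By (2.2), Lemma 3.1 and (3.2),

$$-\Lambda(w-u)\le\Lambda(z)\le Ct^{\theta/2}\|\nabla z\|_0 .$$

Since $J_\alpha(w)-J_\alpha(u)=\frac12a_\alpha(w-u,w-u)+\Lambda(w-u)$, Young's inequality gives

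$$J_\alpha(w)-\mathcal E(\alpha)\ge cX^2-C\big(t^\theta+t^{(\theta-1)/2}p\big).$$

The choice $t=\frac13t_0\min(1,p^{2/(1+\theta)})$ proves (3.4). If $p=0$, let $t\to0$.

Now take $w=u_\varepsilon(\alpha)$ and denote its penalty term by $Y$. Then $J_\alpha(w)+Y\le\mathcal E(\alpha)$ and $p\le C(\varepsilon Y)^{1/3}\le C$. By (3.4),

$$cX^2+Y\le C(\varepsilon Y)^{\beta/3}.$$

Thus $Y\le C\varepsilon^\sigma$ and $(\varepsilon Y)^{\beta/3}\le C\varepsilon^\sigma$. Together with (3.4) this gives (3.5). □

**Lemma 3.3.** *For $\alpha,\hat\alpha\in\mathcal U$,*

$$|\mathcal E(\alpha)-\mathcal E(\hat\alpha)|+\operatorname{dist}(u(\alpha),u(\hat\alpha))^2\le C\|\alpha-\hat\alpha\|_\infty^\theta .$$

*Proof.* We may suppose $0<\rho:=\|\alpha-\hat\alpha\|_\infty\le t_0/3$. Let $\Phi:\Omega(\hat\alpha)\to\Omega(\alpha)$ be the identity above the graph of $\alpha+2\rho$. Below this graph let it map each vertical segment $(\hat\alpha,\alpha+2\rho)$ affinely and increasingly onto $(\alpha,\alpha+2\rho)$. The first segment has length between $\rho$ and $3\rho$, so $\Phi$ is bi-Lipschitz with constants depending only on $C_1$. It is the identity on $\Gamma_D\cup\Gamma_F$.

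Put $u=u(\alpha)$ and $v(x)=u(\Phi(x))+\Phi(x)-x$. Then $g_{\hat\alpha}(v)=g_\alpha(u)$, so $v\in K(\hat\alpha)$. The fields $u$ and $v$ coincide on $\Gamma_F$ and above the graph of $\alpha+2\rho$. Below it their $L^2$ norms are $O(\rho^{1/2})$ by (3.1), and the $L^2$ norms of their gradients are $O(\rho^{\theta/2})$ by Lemma 3.1. Hence

$$\operatorname{dist}(u,v)^2\le C\rho^\theta,\qquad\mathcal E(\hat\alpha)\le J_{\hat\alpha}(v)\le\mathcal E(\alpha)+C\rho^\theta .$$

Interchanging the shapes gives the estimate for $\mathcal E$. Finally, (3.4) with $p=0$ yields $c\|v-u(\hat\alpha)\|_{1,\Omega(\hat\alpha)}^2\le J_{\hat\alpha}(v)-\mathcal E(\hat\alpha)\le C\rho^\theta$. □

**Theorem 3.4.** *For all loads Problem $(\mathbb P)$ has a solution, and*

$$0\le\min\mathcal E-\inf\mathcal E_\varepsilon\le C\varepsilon^\sigma,\qquad\mathcal E(\alpha_\varepsilon)-\min\mathcal E\le C\varepsilon^\sigma.\tag{3.6}$$

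*If $\alpha_\varepsilon\to\alpha^*$ uniformly along a sequence $\varepsilon\to0$, then $\alpha^*$ solves $(\mathbb P)$ and $\operatorname{dist}(u_\varepsilon(\alpha_\varepsilon),u(\alpha^*))\to0$.*

*Proof.* By Lemma 3.3, $\mathcal E$ is continuous on the compact set $\mathcal U$. The estimates (3.6) follow from (3.5) and (2.4). The last assertion follows from (3.5), (3.6) and Lemma 3.3. □

## 4. THE RATE OF CONVERGENCE OF THE OPTIMAL SHAPES

To pass from costs to shapes we need a lower bound for the growth of $\mathcal E$ away from its minimizer. All data except $F$ are now fixed, and we write $\mathcal E(\alpha;F)$ when necessary.

We first describe the admissible meanings of "almost every". Fix a nonzero $\varphi\in C_0^\infty((0,1)^d)$. Let $\mathcal Q$ be the family of open dyadic cubes $Q=x_Q+(0,\ell_Q)^d\subset D$ with sides $\ell_Q=2^{-n}$, $n\ge0$. Put $\varphi_Q(x)=\varphi((x-x_Q)/\ell_Q)$. If $d=3$, we identify $\xi\in\mathbb R^2$ with $(\xi_1,\xi_2,0)$.

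Let $r>0$. A Borel probability measure $\mu$ on $L^2(D)^d$ will be called *$r$-diffuse* if there is $C_\mu$ such that

$$\mu(Z)\le C_\mu\ell_Q^{-2r}\sup_{F}\operatorname{meas}\{\xi\in\mathbb R^2\mid F+\varphi_Q\xi\in Z\}\tag{4.1}$$

for all $Q\in\mathcal Q$ and all Borel sets $Z$. Translates and nonzero dilates of an $r$-diffuse measure are $r$-diffuse.

**Example 4.1.** (a) Let $j\ge0$ be an integer, and let the vectors $\xi_Q$ be independent and uniformly distributed in $[-1,1]^2$. Put

$$G=\sum_{n\ge0}a_n\sum_{\ell_Q=2^{-n}}\varphi_Q\xi_Q,\qquad a_n=(n+1)^{-2}2^{-nj}.$$

Cubes of equal size are disjoint, so the series converges in $C^j(\bar D)^d$, uniformly with respect to the $\xi_Q$. The law of $G$ therefore has compact support in that space. The density of $a_n\xi_Q$ is at most $(2a_n)^{-2}$. Integrating first with respect to $\xi_Q$, we obtain (4.1) for every $r>j$.

(b) Let $s>d/2$. Let $\mu$ be a Gaussian measure whose Cameron–Martin space contains $C_0^\infty(D)^d$, with norm bounded there by $C\|\cdot\|_{H^s(\mathbb R^d)}$. Matérn fields with independent components are of this kind. The field splits as $F'+\varphi_Q\xi$, where $\xi$ is independent of $F'$ and has density at most $C\|\varphi_Q\|_{H^s}^2\le C\ell_Q^{d-2s}$. Thus $\mu$ is $(s-d/2)$-diffuse.

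The main result of the paper is the following.

**Theorem 4.2.** *Let $\mu$ be $r$-diffuse and $N>2d+2+2r$. For $\mu$-almost every $F$, Problem $(\mathbb P)$ has exactly one solution $\alpha^*$, and there is $\kappa=\kappa(F)>0$ such that*

$$\mathcal E(\alpha)-\mathcal E(\alpha^*)\ge\kappa\|\alpha-\alpha^*\|_\infty^N\qquad\forall\alpha\in\mathcal U.\tag{4.2}$$

*For these $F$, all $\varepsilon\in(0,1]$ and all $\alpha_\varepsilon$ satisfying (2.4),*

$$\|\alpha_\varepsilon-\alpha^*\|_\infty\le C\varepsilon^{\sigma/N},\qquad\operatorname{dist}\big(u_\varepsilon(\alpha_\varepsilon),u(\alpha^*)\big)\le C\varepsilon^{\sigma\theta/(2N)},\tag{4.3}$$

*with $C$ depending on $F$. Moreover, the forces for which (4.2) fails with a prescribed $\kappa$ lie in a set of measure at most $C'\kappa$, where $C'$ is independent of $\kappa$.*

For the proof we associate with $Q\in\mathcal Q$ the sets

$$\mathcal U_Q^+=\{\alpha\in\mathcal U\mid Q\subset\Omega(\alpha)\},\qquad\mathcal U_Q^-=\{\alpha\in\mathcal U\mid Q\cap\Omega(\alpha)=\emptyset\}.$$

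Let $\mathcal Q'$ consist of the cubes for which both sets are nonempty. For $Q\in\mathcal Q'$ define

$$\Delta_Q(F)=\inf_{\mathcal U_Q^-}\mathcal E(\cdot\,;F)-\inf_{\mathcal U_Q^+}\mathcal E(\cdot\,;F).$$

The bound for the states shows that $\mathcal E(\alpha;\cdot)$ is locally Lipschitz, uniformly in $\alpha$. Hence $\Delta_Q$ is continuous.

**Lemma 4.3.** *There is $C$ such that for all $Q\in\mathcal Q'$, $F\in L^2(D)^d$ and $\delta>0$,*

$$\operatorname{meas}\{\xi\in\mathbb R^2\mid|\Delta_Q(F+\varphi_Q\xi)|\le\delta\}\le C\delta\,\ell_Q^{-d-2}.$$

*Proof.* Write $\ell=\ell_Q$ and $E_\alpha(\xi)=\mathcal E(\alpha;F+\varphi_Q\xi)$. For $\alpha\in\mathcal U_Q^-$ the function $E_\alpha$ is constant, because the added force acts outside the body.

Let $\alpha\in\mathcal U_Q^+$ and $\xi,\zeta\in\mathbb R^2$, and let $u$ be the state for the force $F+\varphi_Q\xi$. By scaling,

$$\int\varphi_Q^2=c_1\ell^d,\qquad a_\alpha(\varphi_Q\zeta,\varphi_Q\zeta)\le c_2\ell^{d-2}|\zeta|^2,$$

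where $c_1,c_2>0$ depend only on $\varphi$ and the bound for the coefficients. The field $u+s\varphi_Q\zeta$ belongs to $K(\alpha)$ for every real $s$. So the first variation of the energy at $u$ in the direction $\varphi_Q\zeta$ is zero. Using this field as a competitor for the force $F+\varphi_Q(\xi+\zeta)$, we get

$$E_\alpha(\xi+\zeta)\le E_\alpha(\xi)-\zeta\cdot\int\varphi_Qu+\big(\tfrac12c_2s^2\ell^{d-2}-c_1s\ell^d\big)|\zeta|^2 .$$

For $s=c_1\ell^2/c_2$ the last term equals $-\lambda|\zeta|^2$, where $\lambda=c_1^2\ell^{d+2}/(2c_2)$. Thus at each point the function $E_\alpha(\xi)+\lambda|\xi|^2$ is touched by an affine majorant. It is therefore concave, and so is its infimum over $\mathcal U_Q^+$.

It follows that $\psi(\xi)=\Delta_Q(F+\varphi_Q\xi)$ is finite and that $\psi-\lambda|\cdot|^2$ is convex. In particular $\psi$ has a minimum point $\xi_0$. For a unit vector $n$, the function $s\mapsto\psi(\xi_0+sn)-\lambda s^2$ is convex and has a nonnegative right derivative at $0$. Hence

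$$\psi(\xi_0+s_2n)-\psi(\xi_0+s_1n)\ge\lambda(s_2^2-s_1^2),\qquad0\le s_1\le s_2 .$$

On each ray the condition $|\psi|\le\delta$ thus confines $s^2$ to an interval of length at most $2\delta/\lambda$. In polar coordinates this gives $\operatorname{meas}\{|\psi|\le\delta\}\le2\pi\delta/\lambda$. □

*Proof of Theorem 4.2.* For $t>0$ consider the open set

$$Z_t=\bigcup_{Q\in\mathcal Q'}\{F\mid|\Delta_Q(F)|<t\ell_Q^N\}.$$

There are at most $C2^{nd}$ cubes of side $2^{-n}$. By (4.1) and Lemma 4.3,

$$\mu(Z_t)\le Ct\sum_{n\ge0}2^{-n(N-2d-2-2r)}\le Ct .\tag{4.4}$$

Let $F\notin Z_t$, let $\alpha^*$ be any solution of $(\mathbb P)$, and let $\alpha\in\mathcal U$ with $\rho=\|\alpha-\alpha^*\|_\infty>0$. Take a point $x_0'$ where $|\alpha-\alpha^*|=\rho$. The two functions agree on $\partial\omega$, so the distance from $x_0'$ to $\partial\omega$ is at least $\rho/(2C_1)$. By the Lipschitz bound, the cylinder

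$$|x'-x_0'|<\frac\rho{4C_1},\qquad\Big|x_d-\frac{\alpha(x_0')+\alpha^*(x_0')}2\Big|<\frac\rho4$$

lies between the two graphs. It contains a cube $Q\in\mathcal Q$ with $\ell_Q\ge c_3\rho$, where $c_3>0$ depends only on $d$, $C_0$ and $C_1$.

One of the two shapes belongs to $\mathcal U_Q^+$ and the other to $\mathcal U_Q^-$. Hence $Q\in\mathcal Q'$, and both infima in the definition of $\Delta_Q(F)$ lie in $[\mathcal E(\alpha^*),\mathcal E(\alpha)]$. Consequently

$$\mathcal E(\alpha)-\mathcal E(\alpha^*)\ge|\Delta_Q(F)|\ge tc_3^N\rho^N .$$

This is (4.2) with $\kappa=tc_3^N$, and it implies uniqueness. By (4.4) the Borel set $Z=\bigcap_nZ_{1/n}$ has measure zero, and the last assertion of the theorem holds.

The first estimate in (4.3) follows from (4.2) and (3.6). The second follows from the first, since by (3.5) and Lemma 3.3

$$\operatorname{dist}(u_\varepsilon(\alpha_\varepsilon),u(\alpha^*))\le C\varepsilon^{\sigma/2}+C\|\alpha_\varepsilon-\alpha^*\|_\infty^{\theta/2}.\qquad\square$$

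A subset of a Banach space is *prevalent* [9] if its complement lies in a Borel set all of whose translates are null for one compactly supported probability measure. Prevalent sets are dense. In finite dimensions they are exactly the sets of full Lebesgue measure.

**Corollary 4.4.** *The forces for which $(\mathbb P)$ is uniquely solvable and (4.2), (4.3) hold are prevalent in $L^2(D)^d$ if $N>2d+2$. They are prevalent in $C^j(\bar D)^d$ if $N>2d+2+2j$.*

*Proof.* Take the measure of Example 4.1(a), with $j=0$ in the first case, and choose $r>j$ with $N>2d+2+2r$. The set $Z$ above does not depend on the measure, and it is null for every translate of this measure. □

## 5. THE FINITE ELEMENT APPROXIMATION

In this chapter $d=2$, the coefficients $C_{ijkl}$ are Lipschitz in $\bar D$, and $\Gamma_D$ is a finite union of segments.

Let $\mathcal U^h$ consist of the elements of $\mathcal U$ which are piecewise linear on a given partition of $\omega$ with steps at most $h\le1$. We suppose $\mathcal U^h\ne\emptyset$. Each $\Omega(\alpha)$, $\alpha\in\mathcal U^h$, carries a conforming triangulation with diameters at most $h$. Its angles are bounded below independently of $h$ and $\alpha$, and the end points of the segments of $\Gamma_D$ are nodes. Let $V_h(\alpha)\subset V(\alpha)$ be the space of continuous piecewise linear fields, and let $u_{\varepsilon h}(\alpha)$ minimize (2.3) over $V_h(\alpha)$.

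**Problem $(\mathbb P_{\varepsilon h})$.** *Minimize $\mathcal E_{\varepsilon h}(\alpha)=J_\alpha(u_{\varepsilon h}(\alpha))$ over $\mathcal U^h$.*

**Theorem 5.1.** *There is $\nu>0$, independent of the loads, with the following property. If $F$ satisfies (4.2), in particular for almost every $F$ in the sense of Chapter 4, then every solution $\alpha_{\varepsilon h}$ of $(\mathbb P_{\varepsilon h})$ satisfies*

$$\|\alpha_{\varepsilon h}-\alpha^*\|_\infty\le C(\varepsilon+h)^{\nu/N},\qquad\operatorname{dist}\big(u_{\varepsilon h}(\alpha_{\varepsilon h}),u(\alpha^*)\big)\le C(\varepsilon+h)^{\nu\theta/(2N)} .$$

*No relation between $\varepsilon$ and $h$ is required.*

We need an approximation lemma.

**Lemma 5.2.** *There is $\nu_1>0$, independent of the loads, such that for each $\alpha\in\mathcal U^h$ some $v_h\in V_h(\alpha)\cap K(\alpha)$ satisfies $\|u(\alpha)-v_h\|_1\le Ch^{\nu_1}$.*

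*Proof.* Let $u=u(\alpha)$, and let $B_\delta$ be the set of points of $\Omega(\alpha)$ at distance less than $\delta$ from its boundary. We first show that, for some $\theta_1\in(0,1]$,

$$\int_{B_\delta}(1+|\nabla u|^2)\le C\delta^{\theta_1}.\tag{5.1}$$

We use the result of [8] for the fixed rectangle $D$, clamped on $\Gamma_D$. It provides $q\in(2,3]$ such that the elasticity operator is an isomorphism of $W^{1,q}_{\Gamma_D}(D)^2$ onto the dual of $W^{1,q'}_{\Gamma_D}(D)^2$. Here $1/q+1/q'=1$, and the subscript indicates zero trace on $\Gamma_D$.

Put $\chi=1-\eta_t$ and extend $\chi u$ by zero to $D$. For $v\in H^1(D)^2$ vanishing on $\Gamma_D$ we have $u\pm\chi v\in K(\alpha)$. Thus (2.2) gives

$$\int_D\tau(\chi u):e(v)=L_\alpha(\chi v)+\int_{\Omega(\alpha)}\big(\tau(v):(u\otimes\nabla\chi)-\tau(u):(v\otimes\nabla\chi)\big).$$

Since $q'\ge3/2$, the imbedding and trace theorems bound the right hand side by $Ct^{-1}\|v\|_{W^{1,q'}(D)}$. Hence $\|\chi u\|_{W^{1,q}(D)}\le C/t$. By Lemma 3.1 and Hölder's inequality, the integral in (5.1) is at most $C(t^\theta+t^{-2}\delta^{1-2/q})$ for $\delta\le1$. Taking $t=\frac13t_0\delta^{(1-2/q)/(2+\theta)}$ proves (5.1). The case $\delta>1$ is trivial.

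Interior $H^2$ regularity for Lipschitz coefficients gives $\|\nabla^2u\|_{0,\Omega(\alpha)\setminus B_\delta}\le C/\delta$. Let $I_hu\in V_h(\alpha)$ be the Scott–Zhang interpolant [13]. For a triangle $T$ of diameter $h_T$, with patch $T^*$ of adjacent triangles,

$$h_T^{-1}\|u-I_hu\|_{0,T}+\|\nabla(u-I_hu)\|_{0,T}\le C\min\big(\|\nabla u\|_{0,T^*},\,h_T\|\nabla^2u\|_{0,T^*}\big).$$

Take $\delta=h^{1/2}$. Each patch is either disjoint from $B_\delta$ or contained in $B_{4\delta}$. Hence $\|u-I_hu\|_1\le Ch^{\theta_1/4}$.

It remains to satisfy the constraint. Put $G_h=(I_hu)_2+x_2$. Let $z$ be a node of $\bar\Gamma_C(\alpha)$, and let $T$ have a side on $\bar\Gamma_C(\alpha)$ ending at $z$. The mean of $u_2+x_2$ over this side is nonnegative. Comparing it with the mean of the linear function $G_h|_T$ by the scaled trace inequality, we get

$$\big(G_h(z)^-\big)^2\le C\big(\|\nabla G_h\|_{0,T}^2+\|\nabla u\|_{0,T^*}^2\big)\le C\int_{T^*}(1+|\nabla u|^2).$$

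At nodes of $\bar\Gamma_D$ we have $G_h(z)^-=0$. With the nodal basis functions $\lambda_z$, set

$$v_h=I_hu+\sum_{z\in\bar\Gamma_C(\alpha)}G_h(z)^-\lambda_z\mathbf k\in V_h(\alpha)\cap K(\alpha).$$

The supports of the $\lambda_z$ and the patches have bounded overlap, and $\|\lambda_z\|_1\le C$. So (5.1) gives $\|v_h-I_hu\|_1^2\le Ch^{\theta_1}$. The lemma holds with $\nu_1=\theta_1/4$. □

*Proof of Theorem 5.1.* Put $\nu=\min(\nu_1,\beta/3,\theta)$ and let $\alpha\in\mathcal U^h$. Comparison with $v_h$ gives $\mathcal E_{\varepsilon h}(\alpha)\le\mathcal E(\alpha)+Ch^{\nu_1}$. Comparison with $0$ bounds the penalty term, so $\|g_\alpha(u_{\varepsilon h}(\alpha))^-\|_{0,\omega}\le C\varepsilon^{1/3}$. By (3.4),

$$|\mathcal E_{\varepsilon h}(\alpha)-\mathcal E(\alpha)|+\|u_{\varepsilon h}(\alpha)-u(\alpha)\|_1^2\le C(\varepsilon+h)^\nu.\tag{5.2}$$

Next we find $\hat\alpha_h\in\mathcal U^h$ with $\|\hat\alpha_h-\alpha^*\|_\infty\le Ch$. It suffices to consider small $h$. Let $\underline\alpha$ and $\overline\alpha$ be the smallest and the largest functions satisfying all constraints of $\mathcal U$ except the one on the area. If $\alpha^*$ equals one of them, then $\mathcal U^h=\mathcal U=\{\alpha^*\}$. Otherwise $\int\underline\alpha<\int\alpha^*<\int\overline\alpha$. Nodal interpolation preserves the remaining constraints and has error $O(h)$. The area is then restored by a convex combination of the interpolant of $\alpha^*$ with that of $\underline\alpha$ or $\overline\alpha$, the latter taken with weight $O(h)$.

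From $\mathcal E_{\varepsilon h}(\alpha_{\varepsilon h})\le\mathcal E_{\varepsilon h}(\hat\alpha_h)$, (5.2) and Lemma 3.3 we obtain

$$\mathcal E(\alpha_{\varepsilon h})-\mathcal E(\alpha^*)\le C(\varepsilon+h)^\nu.$$

The estimate for the shapes now follows from (4.2). The estimate for the states follows from (5.2) and Lemma 3.3. □

## 6. AN EXAMPLE OF ARBITRARILY SLOW CONVERGENCE

The exceptional set in Theorem 4.2 cannot be removed, even if uniqueness is assumed. Take

$$d=2,\quad\omega=(0,1),\quad\gamma=1,\quad\alpha_0=A:=\tfrac14,\quad C_0=\tfrac12,\quad C_1=1,\quad C_2=\tfrac34 .$$

Let $\Gamma_D$ be the upper side, $P=0$ and $\tau(v)=e(v)$. The material is thus homogeneous and isotropic.

**Theorem 6.1.** *Let $\vartheta$ be any positive function with $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$. There are a Lipschitz force $F$ and a sequence $\varepsilon_n\to0$ such that $\alpha^*\equiv A$ is the only solution of $(\mathbb P)$, while every solution $\alpha$ of $(\mathbb P_{\varepsilon_n})$ satisfies $\|\alpha-\alpha^*\|_\infty\ge\vartheta(\varepsilon_n)$.*

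*Proof.* Let $\chi(x_2)$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ near $1$. Put $u^0=-A\chi\mathbf k$ and consider the forces

$$F=\big(A\chi''(x_2)-f(A-x_2)\big)\mathbf k,$$

where $f\ge0$ is continuous and $f(s)=0$ for $s\le0$. We have $a_\alpha(u^0,v)=\int_{\Omega(\alpha)}A\chi''v_2$, and $a_\alpha(u^0,u^0)$ is independent of $\alpha$. For $v=u^0+y$ it follows that

$$J_\alpha(v)+\tfrac12a_\alpha(u^0,u^0)=\tfrac12a_\alpha(y,y)+\int_{\Omega(\alpha)}f(A-x_2)(y_2-A),\tag{6.1}$$

and that $g_\alpha(v)=y_2(\cdot,\alpha)+\alpha-A$. Denote by $E_\varepsilon(\alpha,f)$ the value of (6.1) at $v=u_\varepsilon(\alpha)$, $0\le\varepsilon\le1$. It differs from $\mathcal E_\varepsilon(\alpha)$ by a fixed constant, and $E_\varepsilon(\alpha^*,f)=0$.

The sets $W(\rho)=\{\alpha\in\mathcal U\mid\max(A-\alpha)\ge\rho\}$ are compact. By the area constraint their union over $\rho>0$ is $\mathcal U\setminus\{\alpha^*\}$. Fix a nonzero $b\in C_0^\infty(1,2)$ with $0\le b\le1$, and put $b_\rho(s)=\rho\,b(s/\rho)$. We shall use four facts.

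(i) *If $f=0$ on $[0,\rho]$ and $\alpha\notin W(\rho)$, then $E_\varepsilon(\alpha,f)\ge0$. If moreover $\alpha\ne\alpha^*$, then $E_0(\alpha,f)>0$.*

Indeed, the integral in (6.1) vanishes, and $y=0$ violates the contact constraint when $\alpha\neq\alpha^*$.

(ii) *There is $M$ such that $\min_{W(\rho)}E_0(\cdot,f)<0$ whenever $\rho\le1/24$ and $f\ge Mb_\rho$.*

Take $\alpha=A+3\rho\sin2\pi x_1\in W(\rho)$ and the admissible field $y=3\rho\chi\mathbf k$. The set where $A-\alpha\ge2\rho$ has a fixed positive length. So (6.1) is at most $C\rho^2-cM\rho^2$, which is negative for large $M$.

Fix this $M$. For a small $\rho_1\le1/24$, let $\mathcal F$ be the class of those $f$ for which $f(s)\le Ms$ for $s\geq0$ and $f(s)=0$ for $s\ge2\rho_1$.

(iii) *If $\rho_1$ is small enough, then $E_\varepsilon(\alpha,f)<E_0(\alpha,f)$ for all $f\in\mathcal F$, $\alpha\ne\alpha^*$ and $\varepsilon>0$.*

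The sum of $E_\varepsilon$ and the penalty term does not exceed $E_0$. If the assertion fails, the penalty term is therefore zero. Then $y=u_\varepsilon(\alpha)-u^0$ satisfies $y_2\ge A-\alpha$ on $\Gamma_C(\alpha)$ and solves the linear problem with the force $-f(A-x_2)\mathbf k$. Hence

$$\|(A-\alpha)^+\|_{0,\omega}\le C\|y\|_1\le C\|f(A-x_2)\|_0\le CM\rho_1^{1/2}\|(A-\alpha)^+\|_{0,\omega}.$$

This is impossible if $CM\rho_1^{1/2}<1$. We fix such a $\rho_1$.

(iv) *There is $C_3$ such that $|E_\varepsilon(\alpha,f)-E_\varepsilon(\alpha,\hat f)|\le C_3\|f-\hat f\|_\infty$ for all $f,\hat f\in\mathcal F$, $\alpha\in\mathcal U$ and $0\le\varepsilon\le1$.*

Indeed, the states are uniformly bounded. By monotonicity and Lemma A they are also uniformly Lipschitz functions of the force.

We now construct $f_n=\sum_{i\le n}t_ib_{\rho_i}$ with $0<t_i<M$ and $\rho_{i+1}\le\rho_i/2$. The supports of the terms are disjoint, so $f_n\in\mathcal F$. Let $f_0=0$, and suppose that $f_{n-1}$ and $\rho_n$ are given. The function

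$$m_n(t)=\min_{W(\rho_n)}E_0(\cdot,f_{n-1}+tb_{\rho_n}),\qquad0\le t\le M,$$

is continuous. By (i) and (ii), $m_n(0)>0>m_n(M)$. Let $\bar t$ be its first zero and $\hat\alpha_n$ a corresponding minimizer. Choose $\varepsilon_n\le1/n$ with $\vartheta(\varepsilon_n)\le\rho_n$. By (iii),

$$E_{\varepsilon_n}(\hat\alpha_n,f_{n-1}+\bar tb_{\rho_n})<0.$$

By (iv) this remains true if $\bar t$ is replaced by a slightly smaller $t_n$. Hence there is $\delta_n>0$ with

$$\min_{W(\rho_n)}E_0(\cdot,f_n)\ge3\delta_n,\qquad E_{\varepsilon_n}(\hat\alpha_n,f_n)\le-3\delta_n .$$

Finally choose $0<\rho_{n+1}\le\rho_n/2$ with $C_3M\rho_{n+1}\le\delta_n$.

The limit $f=\lim f_n$ belongs to $\mathcal F$ and has Lipschitz constant at most $M\|b'\|_\infty$. Moreover $C_3\|f-f_n\|_\infty\le\delta_n$. By (iv), $E_0(\cdot,f)\ge2\delta_n$ on $W(\rho_n)$ for each $n$, so $\alpha^*$ is the only solution of $(\mathbb P)$.

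On the other hand $E_{\varepsilon_n}(\hat\alpha_n,f)\le-2\delta_n$, whereas (i) and (iv) give $E_{\varepsilon_n}(\cdot,f)\ge-\delta_n$ outside $W(\rho_n)$. All solutions of $(\mathbb P_{\varepsilon_n})$ therefore lie in $W(\rho_n)$. Their distance from $\alpha^*$ is at least $\rho_n\ge\vartheta(\varepsilon_n)$. □

## APPENDIX

For $d=2$ the following inequality is Lemma A of [7]. We give a proof which also covers $d=3$.

**Lemma A.** *There is $C$ such that $\|v\|_1\le C\|e(v)\|_0$ for all $\alpha\in\mathcal U$ and $v\in V(\alpha)$.*

*Proof.* We use the inequality of [11]: if a bounded domain $U$ is star-shaped with respect to a ball $B\subset U$, then

$$\|\nabla v\|_{0,U}\le C\big(\|e(v)\|_{0,U}+\|\nabla v\|_{0,B}\big)\qquad\forall v\in H^1(U)^d,$$

where $C$ depends only on $d$ and on a bound for the ratio of the diameters of $U$ and $B$.

Write $\omega$ as a finite union of open convex sets $\omega_i$ of diameter at most $(\gamma-C_0)/(2C_1)$. Fix balls $B_i\subset\omega_i\times(\frac12(C_0+\gamma),\gamma)$. The part of $\Omega(\alpha)$ over $\omega_i$ is star-shaped with respect to $B_i$. Indeed, a segment from one of its points to $B_i$ either stays above the level $C_0$, or is so steep that $x_d-\alpha(x')$ does not decrease along it.

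Put $D_0=\omega\times(C_0,\gamma)$. Summing over $i$, and estimating $\|v\|_0$ by integration along vertical lines, we get

$$\|v\|_1\le C\big(\|e(v)\|_0+\|v\|_{1,D_0}\big)\qquad\forall v\in H^1(\Omega(\alpha))^d.$$

By Korn's inequality in the fixed domain $D_0$ there is an infinitesimal rigid motion $w$ with $\|v-w\|_{1,D_0}\le C\|e(v)\|_0$. Hence $\|v-w\|_1\le C\|e(v)\|_0$.

If $v\in V(\alpha)$, the uniform trace inequality gives $\|w\|_{0,\Gamma_D}\le C\|e(v)\|_0$. Since $\Gamma_D$ has positive surface measure, the left hand side is a norm on the finite dimensional space of rigid motions. Thus $\|w\|_{1,D}\le C\|e(v)\|_0$, and the assertion follows. □
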